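# On the Entropy of a Periodic-Finite-Type Shift as a Function of Its Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Y$ be a shift of finite type (SFT), described by all the words of length $\ell$ that it omits. Forbidding these words only at every $T$-th position gives a periodic-finite-type shift $\mathcal X_T$. For every alphabet and every $N$, we determine exactly which vectors $(h(\mathcal X_1),\ldots,h(\mathcal X_N))$ of entropies occur as $\mathcal Y$ and $\ell$ vary, both for mixing $\mathcal Y$ and for arbitrary $\mathcal Y$. We also show that, for large $\ell$, any targets that are monotone under divisibility and bounded away from full entropy can be met to within $1/\ell$, by a mixing $\mathcal Y$, for all $T\le \ell-O(\log \ell)$ at once. The logarithmic gap is necessary.

## I. Introduction

A constraint on a sequence can be relaxed by checking it less often. A shift of finite type (SFT) excludes a finite list of words at every position [1]. A periodic-finite-type shift (PFT), introduced by Moision and Siegel [2], excludes words only along arithmetic progressions of positions. It is natural to ask how the entropy, or capacity, responds to this relaxation.

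Manada and Kashyap [3] proposed comparing an SFT $\mathcal Y$ with the PFT $\mathcal X_T$ in which the same words are forbidden once every $T$ positions. To compare the entropies, they sought to express the characteristic polynomial of a presentation of $\mathcal X_T$ through that of a presentation of $\mathcal Y$. They obtained an identity for one forbidden word and $T=2$, and left the general case open. Later work on PFT's has treated their periods [4], characterization [5] and zeta functions [6].

The closest results on entropy that we know are those of Wu, Tandon, Varshney and Motani [7], who forbid the words of low Hamming weight. They show that the capacity does not decrease when $T$ is replaced by a multiple, and they observe numerically that it need not be monotone in $T$. For a single SFT, the possible entropies were determined by Lind [8], and Yazdi [9] gave a quantitative version.

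In this paper we find all the relations among $h(\mathcal X_1),\ldots,h(\mathcal X_N)$. For mixing $\mathcal Y$ of positive entropy, the sequence is constant up to some threshold, and beyond it each term strictly exceeds the terms indexed by its proper divisors. Apart from this, there is only an arithmetic condition and a range condition on each term separately. In particular, the characteristic polynomial of $\mathcal Y$, taken up to zero roots, does not determine $h(\mathcal X_T)$ even approximately.

We borrow two devices: marker coding, as in Krieger's embedding theorem [10], and Lind's cone of lattice points around a Perron eigenvector [8]. What we add is a way of fixing the entropy at one period exactly, while leaving the smaller periods unchanged and the larger ones still adjustable.

Section II fixes notation. Section III derives the necessary conditions and states the theorems. Section IV develops the construction and proves the results on arbitrary SFT's and on long ranges of periods. Section V proves the exact result for mixing SFT's.

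## II. Background on SFT's, PFT's and Perron Numbers

We follow [1] and [3]. Let $\Sigma=\{0,\ldots,q-1\}$ with $q\ge2$. Logarithms are to base 2 unless indicated. We write $\sigma$ for the shift map, $\mathcal B_j(\mathcal Y)$ for the set of words of length $j$ occurring in $\mathcal Y$, and $h$ for entropy.

As in [3], an SFT $\mathcal Y=\mathcal Y_{\mathcal F'}$ always comes with a *word length* $\ell$ such that
$$\mathcal F'=\Sigma^\ell\setminus \mathcal B_\ell(\mathcal Y).$$
We assume throughout that $\mathcal Y$ and $\mathcal F'$ are non-empty.

A *$T$-aligned window* is an interval $[i,i+\ell)$ with $T\mid i$. Let $\mathcal Z_T$ be the set of bi-infinite sequences in which no $T$-aligned window holds a word of $\mathcal F'$. The PFT with period $T$ and forbidden list $(\mathcal F',\emptyset,\ldots,\emptyset)$ is
$$\mathcal X_T=\bigcup_{r=0}^{T-1}\sigma^r(\mathcal Z_T).$$
Thus $\mathcal X_1=\mathcal Y$. We write $h_T=h(\mathcal X_T)$.

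Under $\sigma^T$, the set $\mathcal Z_T$ is an SFT of entropy $Th_T$. It is conjugate to the edge shift of the graph $D_T$ on $\mathcal B_\ell(\mathcal Y)$ that has one edge from $u$ to $v$ for each word of length $\ell+T$ with prefix $u$ and suffix $v$. If $\mathcal Y$ is mixing, then $D_T$ is primitive. When $T\ge\ell$, the aligned windows are disjoint, so
$$h_T=\log q-\frac{\ell\log q-\log|\mathcal B_\ell(\mathcal Y)|}{T}.\tag{1}$$

A *Perron number* is a real algebraic integer $\lambda\geq 1$ that exceeds the modulus of each of its other conjugates. A real number $\lambda\ge1$ is *weak Perron* if some positive power of it is Perron. We use two known facts.

* **(F1)** The spectral radius of a non-nilpotent, non-negative integer matrix is weak Perron, and it is Perron if the matrix is primitive. Every weak Perron number is the spectral radius of an irreducible non-negative integer matrix [8].
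* **(F2)** A proper subshift of an irreducible SFT has strictly smaller entropy [1, Corollary 4.4.9].

## III. Influence of the Period on Entropy

We begin with a small example. Over the alphabet $\{a,c,b_1,\ldots,b_{12}\}$, let $\mathcal Y$ consist of all concatenations of the words $a$ and $cb_ica$. This is a mixing SFT with $\ell=3$. Its 40 allowed words are $aaa$, $aac$, $caa$, $cac$, $acb_i$, $cb_ic$ and $b_ica$. Any sequence with $c$ at the even positions and letters $b_i$ at the odd positions lies in $\mathcal Z_2$. Hence, by (1),
$$h_2\ge\tfrac12\log12>\tfrac13\log 40=h_3 .$$

The next proposition records the restrictions that do hold.

**Proposition III.1.** *Let $\mathcal Y$ be a mixing SFT of positive entropy, and put $\lambda_T=2^{h_T}$. There is an integer $\tau\ge1$ such that*

* *(a) $1<\lambda_T<q$, and $\lambda_T^T$ is a Perron number;*
* *(b) $\lambda_T=\lambda_1$ when $T\le\tau$;*
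* *(c) $\lambda_d<\lambda_T$ when $T>\tau$ and $d<T$ divides $T$.*

*Proof:* Statement (a) follows from $\mathcal Y\subseteq \mathcal Z_T\ne\Sigma^{\mathbb Z}$, the primitivity of $D_T$, (F1) and (F2).

Call a word *minimal forbidden* if it does not occur in $\mathcal Y$ but all its proper subwords do. Given such a word $f$, of length $m$, choose a sequence $\mathbf x$ that has $f$ at $[0,m)$ and whose restrictions to $(-\infty,m-1)$ and $[1,\infty)$ each extend to a point of $\mathcal Y$. A window of length $\ell$ in $\mathbf x$ holds a word of $\mathcal F'$ exactly when it contains $[0,m)$. As $\mathbf x\notin\mathcal Y$, we have $m\le\ell$. Take $f$ with $m$ largest, and set $\tau=\ell-m+1$.

If $T\le\tau$, every interval of length $m$ lies in a $T$-aligned window. A point of $\mathcal Z_T$ then contains no minimal forbidden word, so $\mathcal Z_T=\mathcal Y$.

Now let $T>\tau$, and let $d<T$ divide $T$. The words of $\mathcal F'$ in $\mathbf x$ start at $\tau$ consecutive positions. Shift $\mathbf x$ so that these positions lie in $[1,T-1]$ and include $d$. The result is in $\mathcal Z_T\setminus\mathcal Z_d$. Since $\mathcal Z_d\subseteq\mathcal Z_T$, applying (F2) to $\sigma^T$ gives (c). ∎

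Our main theorem says that there are no other restrictions on any initial segment.

**Theorem III.2.** *Let $q\ge2$, and let $\lambda_1,\ldots,\lambda_N$ be positive reals. The following are equivalent.*

1. *Some mixing SFT of positive entropy over $\Sigma$ has $h_T=\log\lambda_T$ for all $T\le N$.*
2. *Such an SFT exists with word length $\ell$, for every sufficiently large $\ell$.*
3. *For some $\tau\in\{1,\ldots,N\}$, conditions (a), (b) and (c) hold for all $T\le N$.*

Perron numbers are dense in $(1,\infty)$. So there is, for instance, a mixing binary SFT with $h_2>0.99$ and $h_T<0.01$ for every odd $T\le 10^6$.

Without the mixing hypothesis, the answer is as follows.

**Theorem III.3.** *Some SFT over $\Sigma$ has $h_T=\log\lambda_T$ for all $T\le N$ if and only if each $\lambda_T$ is a weak Perron number less than $q$, and $\lambda_d\le\lambda_T$ whenever $d\mid T$.*

In these two theorems, $N$ is fixed and $\ell$ is large. By (1), no such freedom remains once $T\ge\ell$. If a small error is allowed, the freedom lasts almost up to that point.

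**Theorem III.4.** *Let $1<\Lambda<q$. Say that $(N,\ell)$ is* free *if, whenever $\lambda_1,\ldots,\lambda_N\in[1,\Lambda]$ satisfy $\lambda_d\le\lambda_T$ for $d\mid T$, some mixing SFT over $\Sigma$ with word length $\ell$ has*
$$|h_T-\log\lambda_T|\le 1/\ell\qquad(1\le T\le N).$$
*There are constants $C,C'$, depending only on $q$ and $\Lambda$, such that for all large $\ell$:*

* *(a) $(N,\ell)$ is free if $N\le\ell-C\log\ell$;*
* *(b) $(N,\ell)$ is not free if $N>\ell-\log_q\ell+C'$.*

Part (b) comes from the following lower bound.

**Lemma III.5.** *If $\mathcal Y$ is mixing, $T=\ell-k$ with $0\le k<\ell$, and $S\le\ell$, then*
$$q^k\,Th_T\ \ge\ Sh_S-2k\log q .$$

*Proof:* Put $A=|\mathcal B_\ell(\mathcal Y)|$. Regard each word of $\mathcal B_\ell(\mathcal Y)$ as an edge from its prefix of length $k$ to its suffix of length $k$. The edge shift of this graph is conjugate to $(\mathcal Z_T,\sigma^T)$. The graph is strongly connected and has at most $q^k$ vertices. So some set of at least $A/q^{2k}$ parallel edges lies on a cycle of at most $q^k$ edges. This gives $q^kTh_T\ge\log A-2k\log q$. The corresponding graph for $S$ has $A$ edges, so $\log A\ge Sh_S$. ∎

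*Proof of Theorem III.4(b):* Any list of targets can be extended by copies of $\Lambda$, so freeness passes to smaller $N$. It is therefore enough to consider a free pair with $N=\ell-k$ and $0\le k\le\log_q\ell$. Take $\lambda_{N-1}=\Lambda$, and all other $\lambda_T=1$. Then $Nh_N\le1$. Lemma III.5, with $T=N$ and $S=N-1$, gives
$$q^k\ge(N-1)\log\Lambda-1-2k\log q\ge\tfrac12\ell\log\Lambda$$
for large $\ell$. Hence $k\ge\log_q\ell-C'$. ∎

## IV. Gated Graphs

In the example of Section III, the letter $c$ acts as a gate: the word $b_icb_j$ can occur in $\mathcal Z_2$ only with $c$ at an even position. We now make this mechanism general.

A *gated graph* is a finite directed multigraph with the following data.

* Each edge $f$ has a positive integer *length* $|f|$, and is either *plain* or *marked*.
* Each vertex $v$ has an integer *order* $T(v)\ge1$. Vertices of order at least 2 are *gates*.

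We require every vertex to have a plain incoming edge and a plain outgoing edge. A *bundle* is a maximal set of edges with the same initial vertex, terminal vertex, length and marking. The *size* of the graph is the sum of the lengths of its bundles.

A *timed walk* is a walk with an integer time attached to each visit of a vertex, the time advancing by $|f|$ along an edge $f$. A walk *jumps* when it enters a gate by a marked edge and leaves it by a marked edge. A jump at time $i$ at a gate of order $T$ is *$S$-blocked* if $S$ divides one of
$$i-1,\ i-2,\ \ldots,\ i-T+1.$$
A timed walk is *$S$-admissible* if none of its jumps is $S$-blocked.

**Lemma IV.1.** *Consider jumps at gates of order $T$.*

* *(a) If $S<T$, all of them are $S$-blocked.*
* *(b) If $T\mid S$, those at times divisible by $T$ are not $S$-blocked. If $S=T$, all the others are.*
* *(c) If $T\nmid S$ and $\gcd(n,S)=1$, then among jumps at times $i,i+nT,\ldots,i+(S-1)nT$, at least one is $S$-blocked.*

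*Proof:* Statements (a) and (b) are immediate. In (c), $g=\gcd(nT,S)$ is at most $T-1$. Modulo $S$, the given times fill a coset of the subgroup generated by $g$. So one of them is congruent to an element of $\{1,\ldots,g\}$. ∎

The next lemma turns a gated graph into an SFT over the given alphabet.

**Lemma IV.2.** *For $1<\Lambda<q$ and $c\ge1$, there is a constant $C$ such that the following holds for all large $\ell$. Let $G$ be a gated graph such that*

* *its size is at most $\ell^c$, and its orders are at most $\ell-C\log\ell$;*
* *every edge has length at least $\ell^2$;*
* *every bundle of length $j$ has at most $\Lambda^j$ edges.*

*Then there are an SFT $\mathcal Y$ over $\Sigma$ with word length $\ell$, and an injective, shift-commuting encoding of bi-infinite timed walks, such that for every $S\le\ell-C\log\ell$ the set $\mathcal Z_S$ consists of the encodings of the $S$-admissible walks. For these $S$, $h_S$ is the exponential growth rate in $j$ of the number of $S$-admissible timed walks with times in $[0,j]$.*

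*Proof:* Fix an integer $k\ge3$ with $1-3/k\ge\log_q\Lambda$. Put $a=\lceil(2c+2)\log_q\ell\rceil$ and $B=k(k+5+a)$. Choose $C$ so that $5B\le C\log\ell$ for large $\ell$.

Using the base-$q$ digits of its cardinality, split each bundle of length $j$ into at most $qj$ *packets*, each with a power of $q$ as its number of edges. Allot a segment of $\ell-T(v)$ positions to each vertex $v$. Allot a segment of $j-\ell+T(v)$ positions to each packet of length $j$ that leaves $v$. Every segment has length at least $B$, and their total length is at most $\ell^{c+1}+q\ell^{2c}\le q^a$.

Cut the segments into *pieces* with lengths in $[B,2B)$, and give each piece its own *address* in $\Sigma^a$. Fill a piece with a word
$$\epsilon\,1\,0^k\,1\,y\,1\,\epsilon,$$
where $\epsilon=1$ if the piece belongs to a marked packet and $\epsilon=0$ otherwise. Every $k$-th symbol of $y$ is 1. The first $a$ of the remaining positions of $y$ hold the address, and the rest are *spare*.

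A piece of length $b$ has at least $b-b/k-(k+5+a)\ge(1-2/k)b$ spare positions. So a packet of length $j$ has at least $(1-2/k)(j-\ell)\ge j\log_q\Lambda$ of them. If the packet has $q^r$ edges, use $r$ spare positions to number these edges. Put 1 in all other spare positions.

This gives a word $u_v$ for each vertex $v$ and a word $w_f$ for each edge $f$. Encode a timed walk by writing $u_vw_f$ at $[i,i+|f|)$ whenever the walk leaves $v$ along $f$ at time $i$. Let $\mathcal W$ be the set of all encodings. In a point of $\mathcal W$, the word $0^k$ occurs only two places after the start of a piece, and the address that follows identifies the piece. Hence the encoding is injective.

Let $E=\{1u_v1: v\text{ is a gate}\}$. The occurrences of words of $E$ in an encoding correspond exactly to the jumps of the walk. Let $\mathcal Y$ be the set of points of $\mathcal W$ that avoid $E$.

*Claim 1: If every subword of $\mathbf x$ of length $5B$ occurs in $\mathcal W$, then $\mathbf x\in\mathcal W$.*

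Cut $\mathbf x$ two places before each occurrence of $0^k$. The resulting blocks have length less than $2B$. Two consecutive blocks and the next $k+2$ symbols form a word that occurs in $\mathcal W$. So these blocks are fillings of two pieces that can follow one another in an encoding. The numbering positions of a packet can be filled independently, so $\mathbf x$ is an encoding.

*Claim 2: $\mathcal B_\ell(\mathcal Y)$ consists of the words of $\mathcal B_\ell(\mathcal W)$ that avoid $E$.*

Take an occurrence of such a word in an encoding. The edges $f$ whose words $w_f$ meet this occurrence form a walk, which is non-empty because $|u_v|<\ell$. This walk has no jump, since a jump would place a word of $E$ inside the occurrence. Extend the walk in both directions by plain edges. Its encoding lies in $\mathcal Y$ and contains the given word. The reverse inclusion is clear.

Put $\mathcal F'=\Sigma^\ell\setminus\mathcal B_\ell(\mathcal Y)$, and let $S\le\ell-5B$. Every interval of length $5B$ lies in an $S$-aligned window. By the two claims, $\mathcal Z_S$ consists of the points of $\mathcal W$ that have no word of $E$ inside an $S$-aligned window. In particular, $\mathcal Y_{\mathcal F'}=\mathcal Z_1=\mathcal Y$.

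A jump at time $i$ at a gate of order $T$ places $1u_v1$ at $[i-1,i+\ell-T]$. The windows containing this interval start at $i-T+1,\ldots,i-1$. So one of them is $S$-aligned exactly when the jump is $S$-blocked.

Finally, every finite admissible walk extends by plain edges to a bi-infinite one. A word of an encoding and the underlying walk determine each other, up to parts of bounded length at the ends. This gives the statement about $h_S$. ∎

*Proof of Theorem III.3:* Necessity follows from (F1), (F2) and the inclusion $\mathcal Z_d\subseteq\mathcal Z_T$ for $d\mid T$.

For sufficiency, choose $\Lambda$ with $\max_T\lambda_T<\Lambda<q$. Let $\ell$ be large, and let $n$ be a prime in $[\ell^2,2\ell^2]$. By (F1), there is an irreducible non-negative integer matrix $P_T$ with spectral radius $\lambda_T$. For each $T\le N$, take the graph with adjacency matrix $P_T^{nT}$. Give its vertices order $T$, and make its edges marked, of length $nT$. Add two vertices $s,e$ of order 1, each with a plain loop. Join $s$ to every vertex of these $N$ graphs, and every such vertex to $e$, by a plain edge. All plain edges have length $n$.

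The entries of $P_T^{nT}$ are $O(\lambda_T^{nT})$, so Lemma IV.2 applies. Fix $S\le N$. If $T\nmid S$, an $S$-admissible walk uses at most $S$ edges of the $T$-th graph, by Lemma IV.1(c). If $T\mid S$, every walk in that graph starting at time 0 is $S$-admissible. Hence $h_S=\max_{T\mid S}\log\lambda_T=\log\lambda_S$. ∎

To obtain mixing SFT's, we join the parts at one vertex. Call a vertex $o$ of order 1 a *hub* if

* $G$ is strongly connected;
* $o$ has two plain loops of consecutive lengths;
* every gate has a plain edge from $o$ and a plain edge to $o$.

An *excursion* is a walk from $o$ to $o$ with no other visit to $o$. The *weight at $t$* of a walk of total length $j$ is $t^j$. Let $\Phi_S(t)$ be the total weight of the $S$-admissible timed walks that leave $o$ at time 0 and end at their first later visit to $o$ at a time divisible by $S$. As $o$ is not a gate, $\Phi_S$ depends only on the number of $S$-admissible excursions with each starting time and length.

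**Lemma IV.3.** *In Lemma IV.2, suppose that $G$ has a hub. Then $\mathcal Y$ is mixing, and $2^{-h_S}$ is the unique $t>0$ with $\Phi_S(t)=1$. If, for every starting time, the $S$-admissible excursions have total weight at most $1/2$ at $t$, then $\Phi_S(t)\le1/2$.*

*Proof:* Form a finite graph $G_S$ whose states record the current vertex, the time modulo $S$, and whether the vertex is a gate just entered by a marked edge. Keep only the states that can occur. The edges out of a state are the edges of $G$ that can be taken without making an $S$-blocked jump.

From any state we can reach $o$ without jumping: head for $o$, and at the first gate take the plain edge to $o$. In the same way, every state can be reached from $o$. The two loops at $o$ adjust the time modulo $S$ at will. Thus $G_S$ is strongly connected. Since $G_1$ has cycles of coprime lengths, $\mathcal Y$ is mixing.

Let $M(t)$ be the adjacency matrix of $G_S$ with weights $t^{|f|}$. Let $M'(t)$ be obtained by deleting the row and column of the state "$o$ at time 0". The closed walks at this state have generating function
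$$\frac1{1-\Phi_S(t)}=\frac{\det(I-M'(t))}{\det(I-M(t))}.\tag{2}$$
By strong connectivity, its radius of convergence is $2^{-h_S}$. Being rational with non-negative coefficients, it tends to infinity there, so $\Phi_S(2^{-h_S})=1$. Uniqueness holds because $\Phi_S$ is increasing. Under the last hypothesis of the lemma, the series (2) is at most $\sum_{j\ge0}2^{-j}=2$. ∎

*Proof of Theorem III.4(a):* Let $n$ be a prime in $[\ell^2,2\ell^2]$, and put $L=\ell^6$. Take a vertex $o$ of order 1 with plain loops of lengths $L$ and $L+1$. For each $T\le N$, add a vertex $v_T$ of order $T$ with $\lfloor\lambda_T^{nT}\rfloor$ marked loops of length $nT$. Join $o$ to $v_T$, and $v_T$ to $o$, by plain edges of length $L$. Then $o$ is a hub, and Lemma IV.2 applies with $c=8$.

Fix $S\le N$. Starting at time 0, the loops at $v_S$ can be concatenated freely. So $h_S\ge\log\lambda_S-1/(nS)$.

For the upper bound, take $t=2^{-1/\ell}/\lambda_S$, so that $t^L\le2^{-\ell^5}$. If $T\mid S$, the loops at $v_T$ have total weight at most $1/2$, so the excursions through $v_T$ have total weight at most $2t^{2L}$. If $T\nmid S$, an admissible excursion through $v_T$ uses at most $S$ loops, by Lemma IV.1(c). There are at most $(\ell+1)q^{2\ell^4}$ such excursions, each of weight at most $t^{2L}$.

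The total weight of all admissible excursions, including the loops at $o$, is therefore below $1/2$ for large $\ell$, uniformly in $S$ and the targets. Lemma IV.3 gives $h_S<\log\lambda_S+1/\ell$. ∎

## V. Exact Entropies in the Mixing Case

In the last construction, the plain edges that make $\mathcal Y$ mixing perturb all the entropies. To prove Theorem III.2 we must remove these errors exactly.

Fix $\lambda_1,\ldots,\lambda_N$ and $\tau$ as in statement 3 of that theorem, and fix $\Lambda$ with $\max_T\lambda_T<\Lambda<q$. Throughout this section $\ell$ is large, $n$ is a prime in $[\ell^2,2\ell^2]$, and
$$L=\ell^4,\qquad R=2^{\ell^3}.$$
*Polynomial* means at most $\ell^{O(1)}$, and *few* means at most $2^{O(\ell^2)}$. The implied constants may depend on the fixed data, but not on $\ell$.

We need two lemmas. The first represents an algebraic number by a graph of polynomial order, and begins with Lind's cone argument [8].

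**Lemma V.1.** *Let $\mu>1$ be a fixed Perron number, and put $\nu=\mu^n$. Let $\alpha,\beta$ be positive elements of $\mathbb Z[\mu]$, possibly depending on $\ell$, all of whose conjugates have modulus at most $2^{\ell^{O(1)}}$. Then there is a directed multigraph $\Gamma$, with a source $s$ and a sink $e$, such that*

* *(a) $\Gamma$ has polynomially many vertices, each lying on a walk from $s$ to $e$;*
* *(b) the number of edges from one vertex to another is 0 or lies in $[2,6\nu]$;*
* *(c) every walk $\pi$ from $s$ to $e$ has $|\pi|\ge L$ edges, and $\sum_\pi\nu^{-|\pi|}=\alpha/\beta$.*

*Proof:* View $\mathbb Z[\mu]$ as a lattice in $\mathbb Q(\mu)\otimes\mathbb R$. The first coordinate of an element $x$ is the real number $x$, and the other coordinates are its other conjugates. Let $\|x\|$ be their largest modulus, or 0 if there are none. Put $\mathbf u=(1,0,\ldots,0)$.

Lattice directions are dense, so $\mathbf u$ is interior to a cone spanned by finitely many positive elements of $\mathbb Z[\mu]$. Add to these the powers of $\mu$ that form a basis of the lattice. We obtain positive elements $z_1,\ldots,z_k$ that generate the lattice and satisfy $\mathbf u=\sum_jc_jz_j$ with all $c_j>0$.

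For $x\in\mathbb Z[\mu]$, the lattice point $x-\sum_j\lfloor c_jx\rfloor z_j$ has all coordinates $O(1+\|x\|)$. Expanding it in the basis gives
$$x=\sum_jm_jz_j,\qquad m_j\in\mathbb Z,\quad m_j=c_jx+O(1+\|x\|).\tag{3}$$

Choose $Q=2^{\ell^{O(1)}}$ bounding $1/\alpha$ and the moduli of all conjugates of $\alpha$ and $\beta$. This is possible because the norm of $\alpha$ is a non-zero integer. Choose a polynomial integer $J\ge L$ with $2^J\ge\ell Q^2$, and put $m_0=\lceil(\nu/2)^J\rceil$. As $\mu$ is Perron, $\max(1,\|\nu\|)\le\nu/2$ for large $\ell$.

Let $x$ be $\nu^J\alpha$ or one of the numbers $\nu^Jz_i-m_0\beta$. Then $x$ lies between positive constant multiples of $\nu^J/Q$ and $\nu^JQ$, while
$$1+\|x\|=O\big((\nu/2)^JQ\big)=O(x/\ell).$$
So (3) yields
$$\nu^J\alpha=\sum_jm_{sj}z_j,\qquad \nu^Jz_i=m_0\beta+\sum_jm_{ij}z_j,\tag{4}$$
where all the coefficients, including $m_0$, are integers in $[(\nu/2)^J,(2\nu)^J]$.

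Form a graph on $\{s,1,\ldots,k,e\}$ with $m_{sj}$ edges from $s$ to $j$, $m_{ij}$ edges from $i$ to $j$, and $m_0$ edges from $i$ to $e$. Put $z_s=\alpha$ and $z_e=\beta$, and give each edge from $v$ to $w$ the probability $\nu^{-J}z_w/z_v$. By (4) this defines a Markov chain, which is absorbed at $e$ almost surely. Hence the sum of $\nu^{-J|\pi|}$ over its walks from $s$ to $e$ is $\alpha/\beta$.

It remains to replace each set of $m$ parallel edges, from $v$ to $w$ say, by a small graph with exactly $m$ walks from $v$ to $w$, all of $J$ edges. Let $b$ be the largest odd integer not exceeding $m^{1/J}$. Then $2J\le b\le2\nu$ for large $\ell$. Take vertices $p_0=v,p_1,\ldots,p_{J-1}$ and $p'_1,\ldots,p'_{J-1},p'_J=w$. Draw

* 2 edges $p_{j-1}\to p_j$ and $b$ edges $p'_j\to p'_{j+1}$, for $1\le j<J$;
* $a_j$ edges $p_{j-1}\to p'_j$, for $1\le j\le J$.

The number of walks from $p_0$ to $p'_J$ is $\sum_j2^{j-1}a_jb^{J-j}$.

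As $b$ is odd, we can choose $a_J,a_{J-1},\ldots,a_2\in[2,b+1]$ in turn so that $b^{J-1}$ divides $m-\sum_{j\ge2}2^{j-1}a_jb^{J-j}$. Let $a_1$ be the quotient. The subtracted sum is at most $2b^{J-1}(b+1)/(b-2)\le4b^{J-1}$. Therefore
$$2\le b-4\le a_1\le b(1+2/b)^J\le3b\le6\nu .$$
After these replacements, (a), (b) and (c) hold. ∎

The second lemma puts $\Gamma$ behind gates. Each gate needs plain edges from and to the hub, and these would normally create extra walks. We avoid this by making them out of walks that $\Gamma$ already has.

**Lemma V.2.** *Let $2\le T\le N$, and let $\Gamma$ be as in Lemma V.1, with $\mu=\lambda_T^T$. One can attach to a hub $o$ a graph of polynomial size, with few edges and with all new vertices of order $T$, so that $o$ remains a hub and*

* *(a) every new edge has length divisible by $nT$, and every new bundle of length $j$ has at most $\Lambda^j$ edges;*
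* *(b) every edge between new vertices is marked and has length $nT$;*
* *(c) the new excursions that contain a jump correspond bijectively to the walks $\pi$ from $s$ to $e$ in $\Gamma$, the excursion for $\pi$ having length $nT|\pi|$;*
* *(d) the new excursions without a jump are few, and their lengths are polynomial and at least $L$.*

*Proof:* Call the vertices of $\Gamma$ other than $s,e$ *inner*. Choose a spanning tree $\mathcal T^-$ directed away from $s$ and a spanning tree $\mathcal T^+$ directed towards $e$.

An *entrance* is a walk from $s$ to an inner vertex whose last edge is its only edge outside $\mathcal T^-$. An *exit* is a walk from an inner vertex to $e$ whose first edge is its only edge outside $\mathcal T^+$. Each is determined by that one edge. By Lemma V.1(a) and (b), an inner vertex has at least two incoming and two outgoing edges. So it has an entrance and an exit.

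Make the inner vertices gates of order $T$. Make the edges between them marked, of length $nT$. For each entrance of $r$ edges ending at $v$, add a plain edge $o\to v$ of length $nTr$. For each exit of $r$ edges starting at $v$, add a plain edge $v\to o$ of length $nTr$. Each bundle so far has no more edges than $\Gamma$, hence at most $\nu\ell^{O(1)}\le\Lambda^{nT}$.

Let $f_1\cdots f_r$ be a walk from $s$ to $e$. Let $i$ be the first index with $f_i\notin\mathcal T^-$, or $r$ if there is none. Let $j$ be the last index with $f_j\notin\mathcal T^+$, or 1 if there is none. The walk factors into an entrance, a possibly empty inner walk, and an exit if and only if $i<j$. The factorization is then unique, and the corresponding excursion contains a jump if and only if $j\ge i+3$.

Call the walk *left over* if $j\le i+2$. Such a walk consists of a path in $\mathcal T^-$, between one and three further edges, and a path in $\mathcal T^+$. It is determined by those further edges. So the left-over walks are few and have polynomial length.

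For each $r$ such that there are $b_r>0$ left-over walks of $r$ edges, add one more gate of order $T$. Join $o$ to it by $b_r$ marked edges and one plain edge, all of length $nT(r-1)$. Join it to $o$ by one marked edge and one plain edge, both of length $nT$. As $r\ge L$, we have $b_r\le\Lambda^{nT(r-1)}$. This gate contributes $b_r$ excursions with a jump and $b_r+2$ without, all of length $nTr$. This completes the bijection in (c).

Every new excursion without a jump has at most three edges, and has length $nT|\pi|$ for some left-over walk $\pi$. This proves (d). ∎

*Proof of Theorem III.2:* Statement 2 implies statement 1, which implies statement 3 by Proposition III.1. We assume statement 3 and prove statement 2.

We start from a graph with hub $o$, with no gates and only plain edges, that has exactly $R$ excursions of each length at least $L$ and no shorter ones. To build it, take a polynomial integer $K\ge L$, and put $R$ loops at $o$ of each length in $[L,K+n)$. Add a vertex $o'$, with $R$ edges $o\to o'$ of each length in $[K,K+n)$, one loop of length $n$, and one edge $o'\to o$ of length $n$. We may raise $K$ at any time without changing any $\Phi_S$.

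We now perform stage $T$ for $T=1$, and then for $T=\tau+1,\ldots,N$. Stage $T$ adds a family $\mathcal E_T$ of excursions, of lengths at least $L$, with total weight $\gamma_T\le1$ at $1/\lambda_T$. After each stage, the following will hold.

* **(I1)** The graph has polynomial size, satisfies the hypotheses of Lemma IV.2, and has hub $o$.
* **(I2)** The excursions outside the families $\mathcal E_d$ have no jumps. There are exactly $R$ of them of each length at least $L$, and no shorter ones.
* **(I3)** $\Phi_S(1/\lambda_S)=1$ for every stage $S$ performed so far.

Consider the graph just before stage $T$. Put $t=1/\lambda_T$ and $\mu=\lambda_T^T$.

*Claim 1: $\Phi_T(t)\le1/2$.*

By Lemma IV.3, it suffices to show that the $T$-admissible excursions with any given starting time have total weight $o(1)$ as $\ell\to\infty$. Those described in (I2) have weight $Rt^L/(1-t)=o(1)$. Now let $d$ be an earlier stage.

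If $d\mid T$, then $\lambda_d<\lambda_T$ by condition (c). So $\mathcal E_d$ has weight at most $(\lambda_d/\lambda_T)^L\gamma_d=o(1)$.

If $d\nmid T$, then $d\geq2$, and $\mathcal E_d$ comes from Lemma V.2, as described below. By Lemmas IV.1(c) and V.2(b), a $T$-admissible member of $\mathcal E_d$ has at most $T+2$ edges. There are few such members, so their weight is at most $2^{O(\ell^2)}t^L=o(1)$. This proves the claim.

*Claim 2: The number $\gamma_T=1-\Phi_T(t)$ equals $\alpha/\beta$ for some $\alpha,\beta$ as in Lemma V.1.*

By (2), $\gamma_T=\det(I-M(t))/\det(I-M'(t))$, where the matrices come from $G_T$. By Claim 1 and strong connectivity, $M(t)$ and $M'(t)$ have spectral radius less than 1. So both determinants are positive.

Every cycle of $G_T$ has length divisible by $T$, so both determinants are integer polynomials in $t^T=1/\mu$. By (I1), their degrees are polynomial and their coefficients have modulus at most $2^{\ell^{O(1)}}$. Multiplying both by $\mu^D$, where $D$ is the larger degree, proves the claim.

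Let $\Gamma$ be the graph that Lemma V.1 provides for $\gamma_T$.

If $T=1$, attach $\Gamma$ by identifying $s$ and $e$ with $o$. Give its vertices order 1, and make its edges plain, of length $n$. Let $\mathcal E_1$ be the set of new excursions. Then (I1) and (I2) hold, and $\Phi_1(t)$ increases by $\gamma_1$ to 1.

If $T>\tau$, attach the graph of Lemma V.2, and let $\mathcal E_T$ be the set of new excursions that contain a jump. For each new excursion without a jump, delete one loop at $o$ of the same length, first raising $K$ if necessary. By Lemma V.2(d), $K$ stays polynomial and few loops are deleted over all the stages. As $R=2^{\ell^3}$, the loops of any one length are never exhausted. Thus (I1) and (I2) persist.

For $S<T$, no member of $\mathcal E_T$ is $S$-admissible, by Lemma IV.1(a). So $\Phi_S$ is unchanged. By Lemma IV.1(b), a member of $\mathcal E_T$ is $T$-admissible exactly when it starts at a time divisible by $T$, and it then ends at such a time. A walk counted by $\Phi_T$ that uses this excursion must therefore consist of it alone. Hence $\Phi_T(t)$ increases by exactly
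$$\sum_\pi t^{nT|\pi|}=\gamma_T,$$
and becomes 1. This gives (I3).

After the last stage, apply Lemmas IV.2 and IV.3. We obtain a mixing SFT with word length $\ell$ for which $h_T=\log\lambda_T$ when $T=1$ or $\tau<T\le N$. All gates have order greater than $\tau$. So for $T\le\tau$ we have $\mathcal Z_T=\mathcal Y$, and $h_T=\log\lambda_1=\log\lambda_T$. ∎

Finally, we return to the comparison of characteristic polynomials in [3]. For a period $T$, the presentation $\mathcal H$ of $\mathcal Y$ used there has $T$ copies of $\mathcal B_\ell(\mathcal Y)$ as its states. The copies are arranged in a cycle, with the edges of $D_1$ leading from each copy to the next.

**Corollary V.3.** *Let $T\ge2$, let $\lambda>1$ be a Perron number, and let $\kappa_1,\ldots,\kappa_r$ be Perron numbers in $(\lambda,q)$. For all large $\ell$, there are mixing SFT's $\mathcal Y_1,\ldots,\mathcal Y_r$ over $\Sigma$, with word length $\ell$ and entropy $\log\lambda$, such that*

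* *their presentations $\mathcal H$ have the same characteristic polynomial, up to a power of the variable;*
* *the PFT of period $T$ associated with $\mathcal Y_i$ has entropy $\log\kappa_i$.*

*Proof:* Apply the construction with $N=T$, $\tau=T-1$ and targets $(\lambda,\ldots,\lambda,\kappa_i)$, using the same stage 1 for every $i$. Periodic points of $\mathcal Y_i$ correspond to periodic timed walks without jumps.

Those that visit $o$ are concatenations of excursions without jumps. By (I2), the number of such excursions of each length does not depend on $i$. Those that avoid $o$ lie in the graph added at stage 1 or in the loop at $o'$, by Lemma V.2(b).

Hence the number $p_m$ of points fixed by $\sigma^m$ does not depend on $i$. The trace of the $m$-th power of the adjacency matrix of $\mathcal H$ is $Tp_m$ if $T\mid m$, and 0 otherwise. These traces determine the non-zero eigenvalues with their multiplicities. ∎
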